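\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{The Exact Stability Threshold of Proportional Merge Links in UAV Traffic under Markovian Weather}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fluid model of Unmanned Aerial Vehicle (UAV) traffic in which several links with constant inflows merge into a corridor with finite storage. The intake of the corridor is shared in proportion to the queue lengths, and all capacities are driven by a finite irreducible Markov chain. For two incoming links, Zhou, Jin and Sun gave a necessary condition and a sufficient condition for stability, with a gap between them. We find the exact threshold, for any number of links and modes. Let $\varphi(x)$ be the vector of long-run discharge rates when the incoming links are saturated and the intake is split in fixed fractions $x$. If the inflow vector is strictly below some $\varphi(x)$, the queues have a bounded exponential moment. If it is strictly above some $\varphi(x)$, they grow linearly, at rates that we identify. In the only remaining case it equals some $\varphi(x)$. The growth is then sublinear, and if some weather mode overloads every incoming link, no exponential moment is bounded for all initial conditions.
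\end{abstract}

\section{Introduction}

Urban UAV traffic will be concentrated in a limited number of airways, whose capacities change with the weather. Junctions are particularly exposed: congestion after a merge spills back into every incoming link, and the rule that shares the junction decides which links suffer. A traffic designer needs to know which inflows such a junction can sustain.

Zhou, Jin and Sun~\cite{ZJS} modeled this problem with fluid queues and Markovian capacities. The most general component they analyze is a merge link, in which two upstream queues share the intake of a finite buffer in proportion to their lengths. Their Theorem~3 gives a necessary condition for stability, namely that no link receives more than its average capacity, and a sufficient condition in the form of a bilinear inequality. The two can be far apart. In one example of Section~\ref{sec:examples} with equal inflows, the first allows a total of $640$ vehicles per hour and the second certifies no inflow at all. The true threshold is $3200/9$.

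Related models have mostly been treated in the same way. Jin and Amin give separate necessary and sufficient conditions for links in series~\cite{JA1,JA2}. Jin and Wen~\cite{JW} study a merge with static priorities and Markovian inflows. They determine when stabilizing priorities exist, but leave a gap for a given priority. Tang and Jin~\cite{TJ} give sufficient conditions for single-origin networks with cooperative dynamics, which in general yield lower bounds on throughput. We know of no exact threshold for the merge link of~\cite{ZJS}.

For monotone separable networks, exact thresholds come from the saturation rule of Baccelli and Foss~\cite{BF}: one compares the inflow with the output of the saturated system. We borrow this idea, but two things prevent a direct application. First, there is a continuum of saturated systems, one for each direction in which the queues can be large. Second, the dynamics are not cooperative. If link~1 already discharges at capacity, a longer queue on link~1 takes intake away from link~2 without using it, and the total flow decreases.

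We proceed by comparing the actual system, path by path, with one saturated system, whose split solves a nonlinear eigenvalue problem. The comparison builds on the $\ell_1$ contraction principle for monotone flow networks of Como, Lovisari and Savla~\cite{CLS}, applied to the downstream corridor only. We also use drift arguments~\cite{MT} and, in one step, a fluid approximation~\cite{DM}. Fluid approximations for service rates that depend only on queue proportions were studied for birth-and-death processes by Jonckheere and Shneer~\cite{JS}.

For constant positive inflows and a finite irreducible weather chain, our contributions are as follows.
\begin{enumerate}
\item We determine the stability region of a merge of $n$ links into $k$ links in series, up to its boundary, for arbitrary capacities. Stability means that some exponential moment is bounded, which is what the proof in~\cite{ZJS} provides. The case $n=2$, $k=1$ closes the gap in~\cite[Theorem~3]{ZJS} away from that boundary.
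\item We find the almost sure growth rate of every queue, from every initial condition.
\item If some weather mode overloads every incoming link, we show that a boundary inflow is unstable, so the criterion is necessary and sufficient. Under the same assumption we find the order of the best exponent near the boundary.
\item For $k=1$, we show that the criterion can be evaluated by solving finite linear systems, with an explicit error bound.
\end{enumerate}

\section{Preliminaries}

We write $|y|$ for the 1-norm, $y(S)=\sum_{j\in S}y_j$, $s^+=\max\{s,0\}$, and $\one$ for the vector of ones. Vector inequalities, strict ones included, hold in every component. Let
\[
\Delta=\{x\in\mathbb{R}^n_{\ge0}:|x|=1\},\qquad
\mathcal X=\{x\in\mathbb{R}^n_{\ge0}:|x|\le1\}.
\]

The weather mode $I(t)$ is an irreducible continuous-time Markov chain on $\mathcal I=\{1,\dots,m\}$, with generator $\Lambda=(\lambda_{ii'})$, stationary distribution $p$ and natural filtration $\mathcal F_t$. There are $n$ upstream links. Link $j$ has an infinite buffer, queue $Q_j$, constant inflow $a_j>0$, and capacity $c_{ji}\ge0$ in mode $i$. These links feed $k$ downstream links in series. Downstream link $l$ has density $Z_l\in[0,\theta]$ and capacity $d_{li}\ge0$. The free flow speed is $v>0$ and the congested speed is $w>0$. The intake of the corridor is $R(z)=w(\theta-z_1)$, and the flows are
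\begin{equation}\label{flows}
\begin{aligned}
f_j&=\min\Big\{vq_j,\ \frac{q_j}{|q|}R(z),\ c_{ji}\Big\},&&1\le j\le n,\\
g_l&=\min\{vz_l,\ w(\theta-z_{l+1}),\ d_{li}\},&&1\le l<k,\\
g_k&=\min\{vz_k,\ d_{ki}\},
\end{aligned}
\end{equation}
with $f=0$ at $q=0$. Setting $g_0=|f|$, the dynamics are
\begin{equation}\label{dyn}
\dot Q=a-f,\qquad \dot Z_l=g_{l-1}-g_l,\quad 1\le l\le k.
\end{equation}
In each mode the vector field is Lipschitz and leaves $\mathbb{R}^n_{\ge0}\times[0,\theta]^k$ invariant. The merge link of~\cite{ZJS} is the case $n=2$, $k=1$. We do not need the restrictions on the maximal capacities imposed there. Throughout,
\[
\rho=w\theta,\qquad B=k\theta,\qquad u=|a|+\rho,\qquad \kappa=u/\min_j a_j .
\]
Thus $|f|\le\rho$, $|\dot Q|\le u$ and $\kappa>1$.

\begin{definition}\label{def:stable}
For $\beta>0$, the system is \emph{$\beta$-stable} if, for every initial condition,
\[
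\limsup_{t\to\infty}\frac1t\int_0^t\E\, e^{\beta|Q(s)|}\dd s<\infty .
\]
It is \emph{stable} if it is $\beta$-stable for some $\beta>0$. We write $\beta^*(a)$ for the supremum of these $\beta$, with $\beta^*(a)=0$ if there is none.
\end{definition}

The definition in~\cite{ZJS} is written with $\beta=1$. However, the Lyapunov function used there has a free exponent, and the argument gives stability in the sense above. The distinction is necessary. In the example reported as stable in~\cite[Section~4.1]{ZJS}, a link with inflow $250$ has capacity $200$ in a mode that is left at rate $1$. Starting in that mode, $\E e^{|Q(t)|}\ge e^{-t}e^{50t}$, so the example is not $1$-stable.

\section{Main Results}

We first study the junction when the upstream links are saturated and the split is prescribed. We then derive the threshold for proportional allocation and show how to evaluate it.

\subsection{Merge Link with a Prescribed Split}

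Given a measurable split $x(t)\in\mathcal X$, the \emph{saturated system} consists of the equations for $Z$ in~\eqref{dyn}, with
\begin{equation}\label{sat}
f_j=\min\{x_jR(z),\ c_{ji}\}.
\end{equation}
If $|q|\ge\rho/v$, then $vq_j\ge(q_j/|q|)R(z)$ for all $j$. Hence, as long as $|Q|\ge\rho/v$, the actual flows are those of the saturated system with split $\hat Q=Q/|Q|$.

\begin{lemma}\label{lem:compare}
Consider two saturated systems driven by the same mode path on $[0,t]$, with splits $x(\cdot),x'(\cdot)$ and flows $f,f'$. Let $\delta_0=|Z'(0)-Z(0)|\le B$.
\begin{enumerate}
\item[(a)] $\int_0^t|f'-f|\le\delta_0+2\rho\int_0^t|x'-x|$.
\item[(b)] If, throughout $[0,t]$, $x'_j\ge x_j$ for $j\in S$ and $x'_j\le x_j$ for $j\notin S$, then $\int_0^t\big(f'(S)-f(S)\big)\ge-\delta_0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:compare}.\end{proof}

For a constant split $x$, let $F^x(t)=\int_0^tf$ be the vector of cumulative flows.

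\begin{proposition}\label{prop:phi}
There is a map $\varphi:\mathcal X\to\mathbb{R}^n_{\ge0}$ such that $F^x(t)/t\to\varphi(x)$ almost surely, from every initial condition. There is also a constant $K\ge\rho$, depending only on the network and $\Lambda$, such that for all $x$, all initial conditions and all $t\ge1$,
\begin{equation}\label{conc}
\E\exp\left(\frac{1+|F^x(t)-t\varphi(x)|}{K\sqrt t}\right)\le e .
\end{equation}
Moreover $\varphi_j(x)\le\rho x_j$, $|\varphi(x')-\varphi(x)|\le2\rho|x'-x|$, and
\begin{equation}\label{cut}
\sum_{j\in S}\varphi_j(x')\ge\sum_{j\in S}\varphi_j(x)
\quad\text{if $x'\ge x$ on $S$ and $x'\le x$ off $S$.}
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:phi}.\end{proof}

Inequality~\eqref{cut} says that the links whose shares rise cannot lose throughput as a group. Define the \emph{margin} of the inflow $a$ by
\begin{equation}\label{margin}
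\sigma(a)=\max_{x\in\Delta}\ \min_j\big(\varphi_j(x)-a_j\big).
\end{equation}

\begin{proposition}\label{prop:eig}
For every $x\in\Delta$,
\begin{equation}\label{dual}
\min_j\big(\varphi_j(x)-a_j\big)\le\sigma(a)\le\max_j\big(\varphi_j(x)-a_j\big).
\end{equation}
There exist $x^*\in\Delta$ and $\gamma\in\mathbb{R}$ such that
\begin{equation}\label{eig}
a-\varphi(x^*)=\gamma x^* .
\end{equation}
Any such pair satisfies $\gamma>-\rho$ and $x^*_j\ge1/\kappa$ for all $j$. The numbers $\sigma(a)$ and $-\gamma$ have the same sign, and $|\sigma(a)|\le|\gamma|\le\kappa|\sigma(a)|$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:eig}.\end{proof}

Consequently exactly one of the relations $a<\varphi(x)$, $a=\varphi(x)$, $a>\varphi(x)$ has a solution $x\in\Delta$, according as $\sigma(a)$ is positive, zero or negative.

\subsection{Merge Link with Proportional Allocation}

Fix a solution $(x^*,\gamma)$ of~\eqref{eig}. We use two Lyapunov functions, which correct the total queue by its distance from the ray through $x^*$:
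\begin{equation}\label{W}
W_\pm(q)=|q|\pm\kappa D(q),\qquad
D(q)=\sum_j\big(q_j-x^*_j|q|\big)^+=\tfrac12\big|q-|q|x^*\big| .
\end{equation}
Both are positively homogeneous and $2\kappa$-Lipschitz, and $W_-(q)\le|q|\le W_+(q)$.

Fix $\tau\ge1$ and put $N_\tau=\rho/v+2\rho u\tau^2+u\tau$. On each interval $[r\tau,(r+1)\tau]$, $r=0,1,\dots$, run the saturated system with split $x^*$, starting from $Z(r\tau)$ and using the actual modes. Let $\xi_r$ be its cumulative flow minus $\tau\varphi(x^*)$, and let $\eta_r=2\kappa(1+|\xi_r|)$.

\begin{lemma}\label{lem:drift}
On every sample path with $|Q(r\tau)|\ge N_\tau$,
\begin{align*}
W_+\big(Q((r+1)\tau)\big)-W_+\big(Q(r\tau)\big)&\le\gamma\tau+\eta_r,\\
W_-\big(Q((r+1)\tau)\big)-W_-\big(Q(r\tau)\big)&\ge\gamma\tau-\eta_r .
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:drift}.\end{proof}

The same constant $\gamma$ appears in both bounds, and $\eta_r$ is only of order $\sqrt\tau$. This is why the resulting conditions have no gap.

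One more notion is needed for the boundary. Let $\varphi^o$ be the map of Proposition~\ref{prop:phi} for the system kept permanently in mode $o$. We call $o$ \emph{severe}, with deficit $b>0$, if $\varphi^o(x^*)\le a-b\one$. Such a mode overloads every incoming link. Since $\varphi^o_j\le\min\{c_{jo},d_{1o},\dots,d_{ko}\}$, the mode $o$ is severe whenever
\begin{equation}\label{severe}
\min\{c_{jo},d_{1o},\dots,d_{ko}\}<a_j\quad\text{for all }j .
\end{equation}
For instance, weather that closes the corridor is severe for every inflow.

\begin{theorem}\label{thm:main}
Consider system~\eqref{flows}--\eqref{dyn} with inflow $a>0$.
\begin{enumerate}
\item[(i)] If $\sigma(a)>0$, the system is stable. With $\beta=\sigma(a)/(8\kappa^2K^2)$, we have $\sup_{t\ge0}\E e^{\beta|Q(t)|}<\infty$ for every initial condition.
\item[(ii)] For every initial condition, $Q(t)/t\to\gamma^+x^*$ almost surely. In particular, if $\sigma(a)<0$, every upstream queue grows linearly and the system is unstable.
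\item[(iii)] If $\sigma(a)\ge0$ and some mode is severe with deficit $b$, then $\beta^*(a)\le C\kappa\,\sigma(a)$, where $C$ depends only on the network, $\Lambda$ and $b$. In particular, the system is then unstable if $\sigma(a)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The following consequences are immediate from~\eqref{margin}.

\begin{corollary}\label{cor}
If some mode satisfies~\eqref{severe}, the system is stable if and only if $a<\varphi(x)$ for some $x\in\Delta$. With or without such a mode, for any vector $\bar a>0$ the inflow $s\bar a$ is stable for $0<s<s^*$ and unstable for $s>s^*$, where
\[
s^*=\max_{x\in\Delta}\ \min_j\ \varphi_j(x)/\bar a_j .
\]
\end{corollary}

Thus proportional allocation attains the saturated throughput of the best fixed split, without knowing the inflow, and cannot exceed it. By (i) and (ii), the threshold is the same if stability is defined by bounded mean queues, as in~\cite{JW,TJ}. The necessary condition of~\cite{ZJS} follows from (ii), because $\varphi_j\le\sum_ip_ic_{ji}$ and $|\varphi|\le\sum_ip_id_{li}$. Near a boundary point where~\eqref{severe} holds, (i) and (iii) place $\beta^*(a)$ between two constant multiples of $\sigma(a)^+$.

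The theorem does not give the exact value of $\beta^*(a)$ for stable inflows. Nor does it decide stability at a boundary point with no severe mode, where it gives only $Q(t)=o(t)$.

\subsection{Evaluating the Threshold}

Let $k=1$, fix $x\in\Delta$ and an integer $M\ge1$, and put $h=\theta/M$. Consider the Markov chain on $\mathcal I\times\{0,h,\dots,\theta\}$ in which the mode jumps according to $\Lambda$, while $z$ moves up by $h$ at rate $|f(i,z)|/h$ and down by $h$ at rate $g_1(i,z)/h$. Here $f$ is given by~\eqref{sat}. This is a standard Markov chain approximation~\cite{KD}.

\begin{proposition}\label{prop:compute}
For $k=1$, every stationary distribution $\pi$ of this chain satisfies
\[
\Big|\varphi(x)-\sum_{i,z}\pi(i,z)f(i,z)\Big|\le\rho/\sqrt M .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:compute}.\end{proof}

If $\sigma(a)\ne0$, all components of $\varphi(x)-a$ have the sign of $\sigma(a)$ for $x$ near $x^*$. By~\eqref{dual}, stability or instability is therefore certified by one split and one linear system in $m(M+1)$ unknowns, for $M$ large enough.

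\section{Numerical Examples}\label{sec:examples}

Both examples can be solved by hand. We take $k=1$, $v=8$, $w=2$ and $\theta=400$, and all switching rates equal $1$. Flows are in vehicles per hour.

\subsection{Stability Conditions}

The merge link of~\cite[Section~4.1]{ZJS} has two modes, with $c_1=c_2=[800,\,200]$ and $d_1=[800,\,400]$. The necessary condition given there allows $a_1+a_2\le600$.

Let $x\in\Delta$ with $x_1,x_2\ge5/16$. At $z=80$ we have $R=640$. The inflow and outflow of the downstream link are then both $640$ in mode~1 and both $400$ in mode~2. Hence $Z\equiv80$ is a trajectory of the saturated system, and
\[
\varphi_j(x)=320x_j+100 .
\]
These points fill the segment from $(200,320)$ to $(320,200)$.

Now let $a_1,a_2>200$. If $a_1+a_2<520$, some point of the segment is strictly above $a$. Otherwise some point of it is at most $a$, and $\sigma(a)\le0$ by~\eqref{dual}. Mode~2 satisfies~\eqref{severe}. In this range, therefore, the system is stable if and only if
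\[
a_1+a_2<520 .
\]
For the inflow $(300,500)$ simulated in~\cite{ZJS}, equation~\eqref{eig} is solved by $\gamma=280$ and $x^*=(1/3,2/3)$. Hence $Q(t)/t\to(280/3,\,560/3)$ almost surely.

\subsection{Optimal Throughput under Uncertainty}

Take $n$ links and $n$ modes. In mode $i$, upstream link $i$ has capacity $640$ and the other upstream links are closed. The downstream capacity is always $640$. With the uniform split, $R\equiv6400n/(8n+2)$ is a trajectory of the saturated system, so $\varphi_j=6400/(n(8n+2))$. By~\eqref{dual}, the threshold for equal inflows is
\[
|a|=\frac{3200}{4n+1}.
\]
The average capacities allow $|a|\le640$. They overestimate the throughput by the factor $(4n+1)/5$, which is unbounded in $n$.

For $n=2$ the threshold is $3200/9$, and the standing assumptions of~\cite{ZJS} hold. The sufficient condition of~\cite{ZJS} asks for positive $\alpha_i,\beta$ with
\[
\alpha_i\beta\big(2|a|-\mathcal F_m(i)\big)+\sum_{i'}\lambda_{ii'}(\alpha_{i'}-\alpha_i)\le-1\quad\text{for all }i,
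\]
where $\mathcal F_m(i)$ is the infimum of $|f|+g_1$ over the congested part of an invariant set. Here that part contains states with $z=0$ in which the open link has an arbitrarily small share, so $\mathcal F_m(i)=0$. The inequality then fails at the mode with the smallest $\alpha_i$, whatever the inflow.

\section{Conclusion}

We determined the stability threshold of a proportional merge with constant inflows and Markovian capacities. It is the surface $\varphi(\Delta)$ traced by the saturated throughputs of fixed splits. Below the surface the queues have a bounded exponential moment, and above it they grow at the rates given by~\eqref{eig}. On the surface the system is unstable whenever a severe mode exists. The remaining boundary points, the exact exponent $\beta^*(a)$, and networks with several proportional merges are left open.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

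Let $Y=Z'-Z$. Let $\chi_l$ be the indicator of $\{Y_l>0\}$, with $\chi_{k+1}=0$. For almost every time,
\[
\frac{\mathrm d}{\mathrm dt}\sum_lY_l^+=\chi_1\big(|f'|-|f|\big)+\sum_{l=1}^k(\chi_{l+1}-\chi_l)(g'_l-g_l).
\]
The flow $g_l$ is nondecreasing in $z_l$ and nonincreasing in $z_{l+1}$. So $g'_l\ge g_l$ when $(\chi_l,\chi_{l+1})=(1,0)$, and $g'_l\le g_l$ when $(\chi_l,\chi_{l+1})=(0,1)$. Every term of the last sum is therefore nonpositive, and
\begin{equation}\label{l1}
\frac{\mathrm d}{\mathrm dt}\sum_lY_l^+\le\chi_1\big(|f'|-|f|\big).
\end{equation}

(a) Adding~\eqref{l1} to the same inequality with the two systems exchanged gives $\frac{\mathrm d}{\mathrm dt}|Y|\le\operatorname{sgn}(Y_1)(|f'|-|f|)$. Put $f''_j=\min\{x_jR(Z'),c_{jI}\}$. We have $\operatorname{sgn}(Y_1)(f''_j-f_j)=-|f''_j-f_j|$ for every $j$, and $|f'-f''|\le\rho|x'-x|$. Thus
\[
\frac{\mathrm d}{\mathrm dt}|Y|\le-|f''-f|+\rho|x'-x|\le-|f'-f|+2\rho|x'-x|.
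\]
Integrating proves (a).

(b) If $\chi_1=0$, then $R(Z')\ge R(Z)$, so $f'(S)\ge f(S)$. If $\chi_1=1$, then $R(Z')<R(Z)$, so $f'_j\le f_j$ off $S$. In both cases the right side of~\eqref{l1} is at most $f'(S)-f(S)$. Integrating proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:phi}}\label{app:phi}

Fix $x$ and $j$, and let $\mu(i,z,t)=\E_{i,z}F^x_j(t)$. Run two copies of the mode chain independently until they meet, and together afterwards. By irreducibility the expected meeting time is at most some $\bar T<\infty$. Applying Lemma~\ref{lem:compare}(a) after the meeting gives
\[
|\mu(i,z,t)-\mu(i',z',t)|\le K_1:=B+\rho\bar T .
\]
By the Markov property, $|\mu(i,z,t+s)-\mu(i,z,t)-\mu(i,z,s)|\le K_1$. As functions of $t$, $\mu+K_1$ is subadditive and $\mu-K_1$ is superadditive, and both are continuous. By Fekete's lemma, $\mu/t$ has a limit $\varphi_j(x)$, which does not depend on $(i,z)$, and
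\begin{equation}\label{bias}
|\E_{i,z}F^x_j(t)-t\varphi_j(x)|\le K_1\quad\text{for all }t\ge0.
\end{equation}
For a system with one mode, $K_1=B$.

By~\eqref{bias}, the martingale $\E[F^x_j(t)\mid\mathcal F_s]$, $0\le s\le t$, stays within $K_1$ of $F^x_j(s)+(t-s)\varphi_j(x)$. Its increments over intervals of length at most $1$ are thus bounded by $K_2=\rho+2K_1$. For $t\ge1$ and $y>0$, the Azuma--Hoeffding inequality with $\lceil t\rceil\le2t$ steps gives
\[
\Pr\big(|F^x_j(t)-t\varphi_j(x)|>K_1+y\sqrt t\big)\le2e^{-y^2/(4K_2^2)} .
\]
This bound is uniform in $x$, $t$ and the initial condition, so~\eqref{conc} holds for $K$ large enough. The Borel--Cantelli lemma gives almost sure convergence along integer times, which suffices since $F^x$ is Lipschitz.

The bound $\varphi_j\le\rho x_j$ follows from~\eqref{sat}. The Lipschitz bound and~\eqref{cut} follow from Lemma~\ref{lem:compare} on dividing by $t$. \qed

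\subsection{Proof of Proposition~\ref{prop:eig}}\label{app:eig}

The first inequality in~\eqref{dual} is the definition of $\sigma$. For the second, let $x'$ attain the maximum in~\eqref{margin}. The set $S=\{j:x_j\ge x'_j\}$ is nonempty. By~\eqref{cut}, some $j\in S$ has $\varphi_j(x)\ge\varphi_j(x')\ge a_j+\sigma(a)$.

The vector $a+\rho x-\varphi(x)$ is continuous in $x$ and is at least $a$. Normalizing it defines a continuous map from $\Delta$ to itself. By Brouwer's theorem this map has a fixed point, which solves~\eqref{eig}.

For any solution, summing~\eqref{eig} gives $\gamma=|a|-|\varphi(x^*)|\in(-\rho,|a|]$. Hence $a_j\le(\rho+\gamma)x^*_j\le ux^*_j$, so $x^*_j\ge1/\kappa$. Finally, \eqref{dual} at $x^*$ places $\sigma(a)$ between the smallest and the largest of the numbers $-\gamma x^*_j$. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Shift time so that the interval is $[0,\tau]$. On it, $|Q|\ge N:=\rho/v+2\rho u\tau^2$. So the actual system is saturated with split $\hat Q$, and $|\mathrm d\hat Q/\mathrm dt|\le2u/N$. Let $\bar x=\hat Q(\tau)$ be the split at the \emph{end} of the interval. This choice is allowed because the argument is pathwise.

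Let $F$, $\bar F$ and $F^*$ be the cumulative flows over $[0,\tau]$ of the actual system and of the saturated systems with splits $\bar x$ and $x^*$, all started from $Z(0)$. Lemma~\ref{lem:compare}(a) gives
\begin{equation}\label{freeze}
|F-\bar F|\le2\rho u\tau^2/N\le1 .
\end{equation}
Let $S_+=\{j:\bar x_j\ge x^*_j\}$ and $S_-=\{j:\bar x_j>x^*_j\}$. With $\one_S$ the indicator vector of $S$, define
\[
\omega_\pm=\one\pm\kappa\big(\one_{S_\pm}-x^*(S_\pm)\one\big).
\]
The entries of $\omega_\pm$ are at most $2\kappa$ in absolute value, and $\omega_\pm\cdot x^*=1$. Since $D(q)=\max_S\big(q(S)-x^*(S)|q|\big)$, we have $\omega_+\cdot q\le W_+(q)$ and $\omega_-\cdot q\ge W_-(q)$ for all $q\ge0$, with equality at $q=Q(\tau)$. Therefore
\begin{equation}\label{linear}
\begin{aligned}
W_+(Q(\tau))-W_+(Q(0))&\le\omega_+\cdot(a\tau-F),\\
W_-(Q(\tau))-W_-(Q(0))&\ge\omega_-\cdot(a\tau-F).
\end{aligned}
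\end{equation}

The sets $S_+$ and $S_-^c$ are nonempty, and $\kappa x^*_j\ge1$ for all $j$. So $\omega_+$ is a positive constant on $S_+$, and equals $1-\kappa x^*(S_+)\le0$ off $S_+$. Likewise $\omega_-$ equals $1-\kappa x^*(S_-^c)\le0$ on $S_-$, and is a positive constant off $S_-$. For $S=S_\pm$, Lemma~\ref{lem:compare}(b) with $\delta_0=0$ gives $(\bar F-F^*)(S)\ge0$ and $(\bar F-F^*)(S^c)\le0$. Hence
\begin{equation}\label{signs}
\omega_+\cdot(\bar F-F^*)\ge0\ge\omega_-\cdot(\bar F-F^*).
\end{equation}
By~\eqref{eig},
\[
a\tau-F=\gamma\tau x^*-\xi_r-(\bar F-F^*)+(\bar F-F).
\]
Substituting this in~\eqref{linear} and using~\eqref{freeze} and~\eqref{signs} proves both bounds. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $L=2\kappa K$ and $X_r=Q(r\tau)$. By~\eqref{conc} and the Markov property,
\begin{equation}\label{etaexp}
\E\big[e^{\eta_r/(L\sqrt\tau)}\mid\mathcal F_{r\tau}\big]\le e .
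\end{equation}
Jensen's inequality gives $\E[\eta_r\mid\mathcal F_{r\tau}]\le L\sqrt\tau$. For fixed $\tau$ the $\eta_r$ are uniformly bounded, so the strong law for martingale differences gives
\begin{equation}\label{etalln}
\limsup_{J\to\infty}\frac1J\sum_{r<J}\eta_r\le L\sqrt\tau\quad\text{almost surely.}
\end{equation}

\subsubsection*{Part (i)}

Here $-\rho<\gamma<0$. Take $\tau=(2L/\gamma)^2\ge1$ and $\beta_0=1/(L\sqrt\tau)=|\gamma|/(2L^2)$, so that $\beta_0\gamma\tau=-2$. Let $V=e^{\beta_0W_+}$. If $|X_r|\ge N_\tau$, we apply Lemma~\ref{lem:drift} and~\eqref{etaexp}. Otherwise $|X_{r+1}|\le N_\tau+u\tau$. In both cases
\[
\E[V(X_{r+1})\mid\mathcal F_{r\tau}]\le e^{-1}V(X_r)+C_1
\]
for a constant $C_1$. Hence $\sup_r\E V(X_r)<\infty$. The claim follows because $|q|\le W_+(q)$, $|\dot Q|\le u$, and $\beta_0\ge\sigma(a)/(8\kappa^2K^2)$.

\subsubsection*{Part (ii)}

Fix $\tau\ge1$, and let $C_2$ be the maximum of $W_+$ on $\{|q|\le N_\tau+u\tau\}$. Lemma~\ref{lem:drift} and induction give
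\[
W_+(X_J)\le\max\{W_+(X_0),C_2\}+\sum_{r<J}(\gamma^+\tau+\eta_r).
\]
We use~\eqref{etalln} and then let $\tau\to\infty$ through the integers, to obtain
\begin{equation}\label{upper}
\limsup_{t\to\infty}W_+(Q(t))/t\le\gamma^+\quad\text{almost surely.}
\end{equation}
This proves (ii) when $\gamma\le0$.

Now let $\gamma>0$. We show below that $|Q(t)|\to\infty$ almost surely. Given this, for each $\tau$ Lemma~\ref{lem:drift} applies to all large $r$. Using~\eqref{etalln} and letting $\tau\to\infty$ gives $\liminf_tW_-(Q(t))/t\ge\gamma$. Together with~\eqref{upper} and~\eqref{W}, this yields $|Q(t)|/t\to\gamma$ and $D(Q(t))/t\to0$, that is, $Q(t)/t\to\gamma x^*$.

It remains to prove that $|Q(t)|\to\infty$. This needs an argument because $W_-$ can be negative at large queues.

\medskip\noindent\emph{Step 1: escape when $W_-$ is large.}
Take $\tau=\max\{1,(2L/\gamma)^2\}$ and $\beta_1=1/(L\sqrt\tau)$, so that $\beta_1\gamma\tau\ge2$. Stop the sequence $e^{-\beta_1W_-(X_r)}$ at the first $r$ with $W_-(X_r)<N_\tau$. By Lemma~\ref{lem:drift} and~\eqref{etaexp}, the stopped sequence is a supermartingale. If
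\[
W_-(X_0)\ge N_0:=N_\tau+1/\beta_1,
\]
the probability of ever stopping is at most $1/e$. If it never stops, Lemma~\ref{lem:drift} and~\eqref{etalln} give $W_-(X_r)\to\infty$. From such a state, therefore, $|Q(t)|\to\infty$ with probability at least $1/2$.

\medskip\noindent\emph{Step 2: the averaged dynamics turn towards $x^*$.}
On $\mathcal X$ define
\[
H(x)=|a|-|\varphi(x)|,\qquad G(x)=a-\varphi(x)-H(x)x .
\]
The field $G$ is Lipschitz and $G(x^*)=0$. Also $G_j=a_j>0$ when $x_j=0$, and $\sum_jG_j(x)=H(x)(1-|x|)$. So $\mathcal X$ and $\Delta$ are invariant under $\mathrm dx/\mathrm ds=G(x)$.

Let $x\le x'$. Then $H(x)\ge H(x')$, by~\eqref{cut} with $S=\{1,\dots,n\}$. If also $x_j=x'_j$, then $\varphi_j(x)\ge\varphi_j(x')$, by~\eqref{cut} with $S=\{j\}$ and the two splits exchanged. Hence $G_j(x)\le G_j(x')$.

This is Kamke's condition, and it implies that the flow preserves order. Indeed, for two solutions $x,x'$ and any $j$ with $x_j>x'_j$, the componentwise minimum $x\wedge x'$ satisfies
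\[
G_j(x)-G_j(x')\le G_j(x)-G_j(x\wedge x')\le\operatorname{Lip}(G)\,|(x-x')^+|,
\]
so Gronwall's inequality applies to $|(x-x')^+|$.

Let $x^0(s)$ be the solution starting at $0$. Then $x^0(s)\le x^*$, so $H(x^0(s))\ge H(x^*)=\gamma$ and $1-|x^0(s)|\le e^{-\gamma s}$. Any solution $x(s)$ in $\Delta$ also dominates $x^0(s)$. Therefore
\[
|x(s)-x^*|\le2\big(1-|x^0(s)|\big)\le2e^{-\gamma s}.
\]
Fix $s_0$ with $\kappa e^{-\gamma s_0}\le1/2$, so that $W_-(x(s_0))\ge1/2$, and put $\delta=e^{-us_0}$. Define
\[
A(s)=\exp\int_0^sH(x(s'))\dd s',\qquad t(s)=\int_0^sA(s')\dd s',\qquad y(t(s))=A(s)x(s).
\]
Then $\dot y=a-\varphi(y/|y|)$. Since $|H|\le u$, for every $y(0)\in\Delta$ the time $T=t(s_0)$ satisfies
\begin{equation}\label{fluid}
T\le s_0/\delta,\qquad |y|\ge\delta\ \text{on }[0,T],\qquad W_-(y(T))\ge\delta/2 .
\end{equation}

\medskip\noindent\emph{Step 3: large queues follow the averaged dynamics.}
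Let $|Q(0)|=N$ be large, and take $y(0)=Q(0)/N$. Let $\zeta$ be the smaller of $NT$ and the first time at which $|Q|\le\delta N/2$. Divide time into blocks of length $\sqrt N$.

On a block that starts at a time $s<\zeta$, we have $|Q|\ge\delta N/4\ge\rho/v$, and so $\int|\hat Q(t)-\hat Q(s)|\dd t\le4u/\delta$. We compare with the constant split $\hat Q(s)$. By Lemma~\ref{lem:compare}(a), the Lipschitz bound on $\varphi$, and~\eqref{conc}, the integral of $f-\varphi(\hat Q)$ over the block has conditional expected norm at most $KN^{1/4}+16\rho u/\delta$. There are at most $T\sqrt N$ complete blocks, and an incomplete block contributes at most $2\rho\sqrt N$. Thus
\[
\E\sup_{t\le\zeta}\Big|Q(t)-Q(0)-\int_0^t\big(a-\varphi(\hat Q)\big)\Big|=O(N^{3/4}),
\]
uniformly in the initial state.

When $|y|\ge\delta$, we have $|\varphi(y/|y|)-\varphi(y'/|y'|)|\le(4\rho/\delta)|y-y'|$. Gronwall's inequality now gives
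\[
\E\sup_{t\le\zeta}|Q(t)/N-y(t/N)|=O(N^{-1/4}).
\]
Choose $N_1\ge4N_0/\delta$ such that, for all $N\ge N_1$, this supremum is below $\delta/(8\kappa)$ with probability at least $1/2$. On that event, \eqref{fluid} gives $\zeta=NT$ and $W_-(Q(NT))\ge\delta N/4\ge N_0$. By Step~1, from every state with $|q|\ge N_1$ we have $|Q(t)|\to\infty$ with probability at least $1/4$.

\medskip\noindent\emph{Step 4: the queues become large.}
Suppose that
\begin{equation}\label{allweather}
a_j\le c_{ji},\qquad |a|\le d_{li},\qquad |a|\le\frac{v\rho}{v+w}\qquad\text{for all }i,j,l.
\end{equation}
Put $\bar z=\theta-|a|/w$, so that $v\bar z\ge|a|$. The box $[0,\bar z]^k$ is invariant for the saturated system, because on its face $z_l=\bar z$ we have $g_{l-1}\le|a|\le g_l$. In this box $R\ge|a|$, so $\varphi(a/|a|)\ge a$. This contradicts $\sigma(a)<0$.

Hence some inequality in~\eqref{allweather} fails in some mode $i$. During a stay of length $t$ in that mode,
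\[
\int f_j\le c_{ji}t,\qquad \int|f|\le d_{li}t+B,\qquad \int|f|\le\frac{v\rho}{v+w}\,t+B .
\]
The last bound uses $v|f|+wg_1\le v\rho$ and $\int g_1\ge\int|f|-\theta$. So there is $\delta_1>0$ such that $|Q|\ge\delta_1t-B$ at the end of the stay.

From any state, with probability at least some fixed $\varepsilon_0>0$, the chain is in mode $i$ at time $1$ and remains there for a time $(N_1+B)/\delta_1$. By Step~3 and the Markov property, $\Pr(|Q|\to\infty\mid\mathcal F_t)\ge\varepsilon_0/4$ for all $t$. L\'evy's zero--one law shows that $|Q(t)|\to\infty$ almost surely. This completes the proof of (ii).

\subsubsection*{Part (iii)}

We overload the system by slightly lengthening the severe weather, and then bound the probability that the original weather behaves in this way.

Here $\gamma\le0$, so $\varphi(x^*)\ge a$. Let $o$ be the severe mode. Since $\varphi^o(x^*)<a$, there are at least two modes, and $\nu=-\lambda_{oo}>0$. Start in mode $o$. A \emph{cycle} runs from one entry into $o$ to the next. Let $\ell$ be its mean length and $T_J$ the end of the $J$th cycle. Fix an integer $r$ and a number $\varepsilon$ with
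\[
br/\nu\ge2B+2\rho\ell,\qquad |\gamma|/\rho<\varepsilon<1 .
\]

\medskip\noindent\emph{Step 1: the modified weather is overloaded.}
Prolong each stay in $o$, independently with probability $\varepsilon$, by the sum of $r$ independent exponential times of rate $\nu$. The modified weather is an irreducible Markov chain with $r$ extra modes, each having the capacities of $o$. All results proved so far apply to it. We mark its quantities with a tilde. Its mean cycle length is $\tilde\ell=\ell+\varepsilon r/\nu$.

Suppose that the first $J$ cycles contain $M_J$ prolongations, of total length $E_J$. Compare the saturated systems with split $x^*$ under the two weathers. By~\eqref{bias} for one mode, link $j$ discharges at most $(a_j-b)t+B$ during a prolongation of length $t$. By Lemma~\ref{lem:compare}(a), on the stretch that follows a prolongation, up to the next one, it discharges at most $B$ more than on the same stretch of the original weather. Therefore
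\[
\tilde F^{x^*}_j(T_J+E_J)\le F^{x^*}_j(T_J)+(a_j-b)E_J+2BM_J .
\]
Divide by $J$ and let $J\to\infty$. Since $\varphi_j(x^*)\le a_j+|\gamma|\le a_j+\rho\varepsilon$, we get
\[
\tilde\ell\big(\tilde\varphi_j(x^*)-a_j\big)\le\ell\rho\varepsilon-\varepsilon(br/\nu-2B)\le-\ell\rho\varepsilon\quad\text{for all }j.
\]
Proposition~\ref{prop:eig} gives $\tilde\gamma\ge-\tilde\sigma(a)\ge\ell\rho\varepsilon/\tilde\ell$. By part (ii), under the modified weather the total queue at the end of cycle $J$, divided by $J$, converges almost surely to $\tilde\gamma\tilde\ell\ge\ell\rho\varepsilon$.

\medskip\noindent\emph{Step 2: change of measure.}
Identify the extra modes with $o$, so that the two weathers are two laws on the same path space, and let $T_J$ denote the end of cycle $J$ under either law. Only the durations of the stays in $o$ have different distributions. The likelihood ratio for one stay of length $t$ is
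\[
\psi(t)=1-\varepsilon+\varepsilon(\nu t)^r/r! .
\]
We have
\[
\tilde\E\log\psi\le\tilde\E\psi-1=\E\psi^2-1=\varepsilon^2\Big(\binom{2r}{r}-1\Big)<4^r\varepsilon^2 .
\]
Let $\Psi_J$ be the product of these ratios over the first $J$ cycles, and let
\[
\mathcal A_J=\big\{\Psi_J\le e^{4^r\varepsilon^2J},\ \ T_J\le2\tilde\ell J,\ \ |Q(T_J)|\ge\ell\rho\varepsilon J/2\big\}.
\]
This event depends only on the first $J$ cycles. By Step~1 and the law of large numbers, its probability under the modified law tends to $1$. Under the original law, therefore, $\Pr(\mathcal A_J)\ge\frac12e^{-4^r\varepsilon^2J}$ for large $J$.

On $\mathcal A_J$ we have $|Q|\ge\ell\rho\varepsilon J/2-u$ throughout $[T_J,T_J+1]$. Hence
\[
\int_0^{2\tilde\ell J+1}\E e^{\beta|Q(s)|}\dd s\ge\tfrac12e^{-\beta u}\exp\big(J\varepsilon(\beta\ell\rho/2-4^r\varepsilon)\big).
\]
The right side grows exponentially in $J$ if $\beta>2\cdot4^r\varepsilon/(\ell\rho)$, so the system is not $\beta$-stable for such $\beta$. Letting $\varepsilon\downarrow|\gamma|/\rho$ gives
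\[
\beta^*(a)\le\frac{2\cdot4^r}{\ell\rho^2}\,|\gamma|\le\frac{2\cdot4^r}{\ell\rho^2}\,\kappa\,\sigma(a).
\]
This proves (iii). \qed

\subsection{Proof of Proposition~\ref{prop:compute}}\label{app:compute}

The chain stays on the grid, because $f=0$ at $z=\theta$ and $g_1=0$ at $z=0$. Let $(I,Z')$ be the chain started from $\pi$, and let $Z$ be the saturated system driven by the same $I$. Primes denote flows evaluated at $Z'$. Applying the joint generator to $(z'-z)^2$ gives
\[
\frac{\mathrm d}{\mathrm dt}\E(Z'-Z)^2=2\E\big[(Z'-Z)(|f'|-|f|-g'_1+g_1)\big]+h\,\E\big[|f'|+g'_1\big].
\]
Each $f_j$ is nonincreasing in $z$, $g_1$ is nondecreasing in $z$, and $|f'-f|\le w|Z'-Z|$. So the first bracket is at most $-|Z'-Z|\,|f'-f|\le-|f'-f|^2/w$. By stationarity, $\E g'_1=\E|f'|\le\rho$. Integrating, we obtain
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E|f'-f|^2\le wh\rho=\rho^2/M .
\]
Now $\E f'=\sum_{i,z}\pi(i,z)f(i,z)$ at all times, and the time average of $\E f$ tends to $\varphi(x)$. The Cauchy--Schwarz inequality completes the proof. \qed

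\begin{thebibliography}{99}
\bibitem{ZJS} J.~Zhou, L.~Jin and D.~Sun. Resilient UAV traffic congestion control using fluid queuing models. arXiv:1904.12988, 2019.
\bibitem{JA1} L.~Jin and S.~Amin. Analysis of a stochastic switched model of freeway traffic incidents. arXiv:1601.00204, 2016.
\bibitem{JA2} L.~Jin and S.~Amin. Analyzing a tandem fluid queueing model with stochastic capacity and spillback. arXiv:1905.02100, 2019.
\bibitem{JW} L.~Jin and Y.~Wen. Behavior and management of stochastic multiple-origin-destination traffic flows sharing a common link. arXiv:1903.05510, 2019.
\bibitem{TJ} Y.~Tang and L.~Jin. Analysis and control of dynamic flow networks subject to stochastic cyber-physical disruptions. arXiv:2004.00159, 2020.
\bibitem{BF} F.~Baccelli and S.~Foss. On the saturation rule for the stability of queues. \emph{Journal of Applied Probability}, 32:494--507, 1995.
\bibitem{CLS} G.~Como, E.~Lovisari and K.~Savla. Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing. arXiv:1308.1993, 2013.
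\bibitem{MT} S.~P. Meyn and R.~L. Tweedie. Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes. \emph{Advances in Applied Probability}, 25:518--548, 1993.
\bibitem{DM} J.~G. Dai and S.~P. Meyn. Stability and convergence of moments for multiclass queueing networks via fluid limit models. \emph{IEEE Transactions on Automatic Control}, 40:1889--1904, 1995.
\bibitem{JS} M.~Jonckheere and S.~Shneer. Stability of multi-dimensional birth-and-death processes with state-dependent 0-homogeneous jumps. arXiv:0910.5851, 2009.
\bibitem{KD} H.~J. Kushner and P.~Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Second edition, Springer, 2001.
\end{thebibliography}
\end{document}
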